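# Two Products Suffice: A Short Proof of End-to-End Signal Propagation in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kedia et al. (2024) give closed forms for the forward and backward moments of a transformer at initialization, and deduce how Pre-LN, Post-LN and DeepScaleLM models behave with depth. We give a short, self-contained proof of this theory. One trigonometric integral yields every ReLU and GeLU formula. The behaviour with depth follows from two products of forward and backward moments, with no fixed-point analysis. The proof applies to the true back-propagated gradient, and it corrects a dropout factor and some lower-order terms in the original formulae.

## 1 Introduction

Signal propagation theory predicts whether activations and gradients keep their size across a deep network. Kedia et al. (2024) develop such a theory for transformers with dropout and correlated tokens. Their paper has no numbered theorem. We take its main result to be its Tables 1–3, as derived in its Appendices A–E: the moments of each component, of each block, and of the entire model.

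Their derivation uses seven tabulated error-function integrals and a log-normal approximation for softmax. It treats six kinds of model separately, often by assuming that the forward and backward correlations have reached nearly equal limits. We replace most of this with two observations.

1. **GeLU comes from ReLU by differentiating in the variance.** Its moments are therefore derivatives of the ReLU kernel.
2. **Each block conserves a product.** Let $u$ be the signal variance times the gradient variance, and $v$ the same product of covariances between tokens. An FFN sublayer conserves $u$, an attention sublayer conserves $v$, and LayerNorm conserves both. Going backward, $v$ never increases, and this bounds $u$.

Section 2 states the theorem in three parts, and Appendices A–C prove them in order.

## 2 Moments of Transformer Models

A signal is an $L\times d$ array with one row per token. It has *moments* $(q,c)$ if each entry has variance $q>0$ and two entries of the same column have covariance $c$. We write $(g,h)$ for the moments of a gradient. Put $r=c/q$, $\tau=q-c$ and $\kappa=1-p$, where $p<1$ is the dropout probability.

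Weights are independent centred Gaussians. The input has i.i.d. Gaussian columns with mean $\mu$, where $\mu=0$ except for Linear, Dropout and LayerNorm. The gradient supplied at the output has i.i.d. centred Gaussian columns and is independent of everything else.

As in the original paper, the backward pass of attention and the entire model are treated with vanishing query–key scores. Attention is then multiplication by a matrix $P$, obtained by applying dropout to the matrix with all entries $1/L$.

### 2.1 Moments of Transformer Components

Let $t=0$ for ReLU and $t=1$ for GeLU. Put $a=q+t$, $D=a^2-c^2$ and $m_t=q/\sqrt{2\pi a}$. Omitting terms with a factor $t$ when $t=0$, define

$$
\begin{aligned}
K_t(c)&=\frac c4+\frac1{2\pi}\Big[c\arcsin\frac ca+\Big(1-\frac{2t}a\Big)\sqrt D+\frac{t^2}{\sqrt D}\Big],\\
K_t'(c)&=\frac14+\frac1{2\pi}\Big[\arcsin\frac ca+\frac{2tc}{a\sqrt D}+\frac{t^2c}{D^{3/2}}\Big].
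\end{aligned}\tag{1}
$$

**Table 1.** Components. Pairs are (variance, covariance), and $V$ is the vocabulary size.

| Component | Output mean | Output moments | Input-gradient moments |
|---|---|---|---|
| Embeddings | $0$ | $\sigma_e^2\big(3,\ \frac23+\frac{\pi^2+o(1)}{6\log^2V}\big)$ | – |
| Linear | $0$ | $d_{\rm in}\sigma_w^2(q+\mu^2,\ c+\mu^2)$ | $d_{\rm out}\sigma_w^2(g,h)$ |
| Dropout | $\mu$ | $\big((q+p\mu^2)/\kappa,\ c\big)$ | $(g/\kappa,\ h)$ |
| ReLU, GeLU | $m_t$ | $\big(K_t(q)-m_t^2,\ K_t(c)-m_t^2\big)$ | $\big(gK_t'(q),\ hK_t'(c)\big)$ |
| LayerNorm, $d\to\infty$ | $0$ | $(1,\ r+o(1))$ | $(g,h)/q+o(1)$ |
| Softmax, $L\to\infty$ | $1/L$ | variance $\frac{e^\tau-1+o(1)}{L^2}$ | variance $(g-h)\frac{e^\tau+o(1)}{L^2}$ |
| Attention without $W_V$ | $0$ | see (2) | $\big(\frac{g/\kappa+(L-1)h}{L},\ \frac{g+(L-1)h}{L}\big)$ |

**Theorem, part (a).** *Table 1 holds, and all gradients have mean zero. For attention with head dimension $d_k$, let $c\ge0$, fix $d^2\sigma_Q^2\sigma_K^2$, and put $s=d^2\sigma_Q^2\sigma_K^2q\tau$. If $L,d,d_k\to\infty$ with $\log L=o(\min(d,d_k))$, the output has*

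$$
\begin{aligned}
\mathrm{Var}&=c+\frac{\tau s}d+\Big(\tau+\frac{pq}\kappa\Big)\frac{e^s}L+o(1/L),\\
\mathrm{Cov}&=c+\frac{\tau rs}d+\frac{\tau e^{rs}}L+o(1/L).
\end{aligned}\tag{2}
$$

### 2.2 Moments of Transformer Blocks

The attention block is $F(X)=\mathrm{Drop}(PXW_VW_O)$. The FFN block is $F(X)=\mathrm{Drop}(\mathrm{ReLU}(XW_1)W_2)$, with hidden width $4d$. Their weight variances are fixed multiples of $1/d$. Put

$$
A=\frac{d^2\sigma_V^2\sigma_O^2}\kappa,\qquad B=\frac{2d^2\sigma_1^2\sigma_2^2}\kappa,\qquad f(r)=\frac r2+\frac{r\arcsin r+\sqrt{1-r^2}}\pi .
$$

Thus $K_0(c)=qf(r)/2$ and $f'(r)=\frac12+\frac1\pi\arcsin r$.

**Table 2.** Blocks.

| Block | Output moments | Input-gradient moments |
|---|---|---|
| Attention | $Ac\,(1,\kappa)$ | $\kappa A\,(h,h)$ |
| FFN | $Bq\,(1,\kappa f(r))$ | $B\,(g,\kappa f'(r)h)$ |

For $\lambda,\beta>0$, a Pre-LN sublayer is $X\mapsto\lambda X+\beta F(\mathrm{LN}(X))$, and a Post-LN sublayer is $X\mapsto\mathrm{LN}(\lambda X+\beta F(X))$. A layer is an attention sublayer followed by an FFN sublayer.

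**Theorem, part (b).** *Fix the depth, and let $d\to\infty$ and then $L\to\infty$. The empirical moments of the signal and of the back-propagated gradient converge in probability at every sublayer. The limits obey Table 2 and the LayerNorm row of Table 1. At a residual connection, in either direction, the moments of the two paths add with weights $\lambda^2$ and $\beta^2$.*

### 2.3 Moments of the Entire Model

A subscript $n$ denotes these limits after layer $n$ of $N$. Assume $A,B>0$, $0<r_0<1$, $0\le h_N\le g_N$ and $g_N>0$. For Post-LN, take $q_0=1$. The *sensitivity* $\Sigma$ is the sum, over sublayers, of the variance of the scaled block divided by that of the scaled skip connection.

The models are as follows.

- *Vanilla:* $\lambda=\beta=1$, with $A,B$ fixed.
- *DeepScaleLM (DSLM):* $\beta^2=1-\lambda^2=k/N$ and $q_0=B=1$. Each attention block uses $A=1/r$, where $r$ is its input correlation.
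- *Simplified DSLM:* the same, but with $k=2$ and $A=1/2$.

**Theorem, part (c).** *Put $\theta=\min(r_0,\kappa/\pi)$. For both placements of LayerNorm, and even if $A,B,\lambda,\beta$ vary between sublayers,*

$$
\theta\le r_n\le\max(r_0,\kappa),\qquad
\boxed{\,e^{-\Sigma}\,\frac{q_N}{q_n}\ \le\ \frac{g_n}{g_N}\ \le\ \theta^{-2}\,\frac{q_N}{q_n}\,}\tag{3}
$$

*Moreover, Table 3 holds.*

**Table 3.** Growth with depth, for $1\le n\le N$. Implied constants and $C$ do not depend on $n$ or $N$. The simplified rows hold up to $o(1)$ as $N\to\infty$.

| Model | Forward | Backward, $g_n/g_N$ | $\Sigma$ |
|---|---|---|---|
| Vanilla Pre-LN | $q_n=\Theta(n)$ | $\Omega\big((N/n)^{B/(A+B)}\big)$ and $O(N/n)$ | $\Theta(\log N)$ |
| Vanilla Post-LN | $q_n=1$ | $\ge(1+A)^{n-N}$, and $\le Ce^{-(N-n)/C}$ if $p>0$ | $\Theta(N)$ |
| DSLM, either placement | $q_n=1$ | in $[(1-k/N)^N,\ \theta^{-2}]$ | $\Theta(1)$ |
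| Simplified, Pre-LN | $\frac12+\frac1{2e^4}\le q_N\le\frac34+\frac1{4e^4}$ | in $[e^{-2},e^2]$ | $\Theta(1)$ |
| Simplified, Post-LN | $q_n=1$ | in $[e^{-1},e]$ | $\Theta(1)$ |
| Fixed $A,B$; $\beta^2=O(1/N)$; $1-\beta^2\le\lambda^2\le1$ | $q_n=\Theta(1)$ | $\Theta(1)$ | $\Theta(N\beta^2)$ |

The last row covers small-$\beta$ LayerScale. It also covers DSInit and DeepNet, to which Kedia et al. assign $\beta^2$ of order $N^{-2}$ and $N^{-3/2}$.

### 2.4 Comparison with the Original Formulae

The theorem gives the original closed forms, with three corrections.

- **Attention-block gradient.** The original has variance $Ah$ and correlation $\kappa$. The gradient meets the output dropout *before* it is averaged over tokens, so the values are $\kappa Ah$ and $1$. We prove part (c) for both versions.
- **Lower-order attention terms.** The original variance omits $pce^s/(\kappa L)$. The original covariance treats the queries as uncorrelated, which replaces $rs$ by $0$ in (2). The leading terms agree.
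- **Softmax gradient.** The original formula is the case $h=0$.

The original appendices also keep some terms inside our remainders, such as a factor $1-1/d$ in the LayerNorm correlation. These come from approximations and we do not claim them. That factor, for example, fails at $r=1$. We make no claims about trained models.

## 3 Applications

### 3.1 Explaining Gradient Growth and Decay

By (3), the gradient can grow going backward only as much as the signal grows going forward, up to a constant. For Pre-LN this gives the hyperbolic bound $O(N/n)$. Without its assumption on correlations, the original argument gives the weaker exponent $(A+B)/B$. For Post-LN, (3) rules out explosion at vanishing scores, and dropout forces exponential decay.

### 3.2 Explaining the Absence of Rank Collapse

When $p>0$, the first part of (3) keeps the token correlation away from $1$, uniformly in depth.

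### 3.3 Explaining DeepScaleLM

Unit forward variance bounds the gradient from above, whatever $\beta$ is. The choice $\beta^2=k/N$ keeps $\Sigma$ bounded, which bounds the gradient from below.

## 4 Related Works

**Activation Kernels.** The ReLU kernel is due to Cho & Saul (2009), and the view of GeLU as a random gate to Hendrycks & Gimpel (2016). Tsuchida et al. (2021) found the GeLU kernel by solving a PDE in two auxiliary parameters. Kuang & Lin (2026) allow nonzero means, using repeated applications of Stein's lemma, and recover ReLU as a limit. We go from ReLU to GeLU, which needs no further integration. The backward kernel comes from Price's (1958) identity, an approach that Han et al. (2022) already apply to GeLU.

**Attention.** Uniform attention was used by Noci et al. (2022). Averaging the softmax denominator appears in Cowsik et al. (2024), and Giorlandino & Goldt (2025) study when it is valid. The splitting of tokens into shared and private parts in A.6 is taken from Kedia et al. Zhu & Li (2026) obtain forward limits with nonvanishing scores at fixed $L$.

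**Signal Propagation.** Conditioning layer by layer is the standard infinite-width argument. Yang (2020) justifies the backward recursion for general architectures through tensor programs. We use the elementary duality between gradients and tangents, which also underlies the partial Jacobians of Doshi et al. (2023).

**Growth with Depth.** Linear growth in Pre-LN goes back to Xiong et al. (2020). The closest later work is Alekseev (2026). Under a mean-field approximation and without dropout, it derives the forward recursion, a Jacobian recursion with cross-token terms, and the exponent $B/(A+B)$ when those terms are neglected. That a ReLU residual block scales both variances equally is familiar from Yang & Schoenholz (2017). We are not aware of an earlier use of $v$ to bound $u$ through attention.

## 5 Conclusion

The activation formulae of Kedia et al. reduce to one integral, and their depth laws to the two products $u$ and $v$. Like theirs, our end-to-end result assumes equally correlated tokens and vanishing attention scores. Scores of order one would require tracking the gradient through the queries and keys as well.

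## References

- Alekseev, S. (2026). Subcritical signal propagation at initialization in normalization-free transformers. arXiv:2604.11890.
- Cho, Y., Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Cowsik, A., Nebabu, T., Qi, X.-L., Ganguli, S. (2024). Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.
- Doshi, D., He, T., Gromov, A. (2023). Critical initialization of wide and deep neural networks using partial Jacobians. *NeurIPS*.
- Giorlandino, A., Goldt, S. (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Han, I., et al. (2022). Fast neural kernel embeddings for general activations. arXiv:2209.04121.
- Hendrycks, D., Gimpel, K. (2016). Gaussian error linear units (GELUs). arXiv:1606.08415.
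- Kedia, A., Zaidi, M. A., Khyalia, S., Jung, J., Goka, H., Lee, H. (2024). Transformers get stable: An end-to-end signal propagation theory for language models. *ICML*. arXiv:2403.09635.
- Kuang, S., Lin, X. (2026). Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307.
- Noci, L., et al. (2022). Signal propagation in transformers: Theoretical perspectives and the role of rank collapse. *NeurIPS*.
- Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.
- Tsuchida, R., et al. (2021). Avoiding kernel fixed points: Computing with ELU and GELU infinite networks. *AAAI*.
- Xiong, R., et al. (2020). On layer normalization in the transformer architecture. *ICML*.
- Yang, G. (2020). Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.
- Yang, G., Schoenholz, S. (2017). Mean field residual networks: On the edge of chaos. *NeurIPS*.
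- Zhu, T., Li, J. (2026). Infinite-width limit of transformers via tensor programs. arXiv:2612.43392.

## A Moment Propagation through Components

Each input gradient is linear in the independent, centred output gradient, so it has mean zero.

### A.1 Embeddings

The embedding is the sum of token, segment and position tables, each of variance $\sigma_e^2$. A table contributes $\sigma_e^2$ to the covariance of two positions exactly when they read the same row. Choose two distinct positions at random.

- Their position indices never agree.
- Independent Zipf tokens agree with probability $\sum_{i\le V}i^{-2}/(\sum_{i\le V}i^{-1})^2\sim\pi^2/(6\log^2V)$.
- If the first segment has length $m$, uniform on $\{0,\dots,L\}$, the segments agree with probability $2\,\mathbb E[m(m-1)]/(L(L-1))=2/3$.

### A.2 Linear and Dropout

For rows $x,y$, averaging over $W$ gives $\mathbb E[(xW)_j(yW)_j]=\sigma_w^2\langle x,y\rangle$. The backward pass is the same with $W^\top$.

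In either direction, dropout multiplies the entries by independent variables of mean $1$ and second moment $1/\kappa$. It therefore divides second moments by $\kappa$ and preserves means and mixed moments. Neither argument needs Gaussian inputs or independent columns.

### A.3 ReLU and GeLU

**Forward Pass.** Let $(x,y)$ be centred Gaussian with variances $a,b$ and covariance $c=\sqrt{ab}\cos\varphi$, where $0\le\varphi\le\pi$. Put $D=ab-c^2$. In polar coordinates, $x=\sqrt aR\sin\psi$ and $y=\sqrt bR\sin(\psi+\varphi)$, with $\psi$ uniform and $\mathbb ER^2=2$. Hence

$$
J(a,b,c):=\mathbb E[x^+y^+]=\frac{\sqrt{ab}}\pi\int_0^{\pi-\varphi}\sin\psi\,\sin(\psi+\varphi)\,d\psi=\frac{\sqrt D+c(\pi-\varphi)}{2\pi}.
$$

At $a=b=q$ this is $K_0(c)$. Also $\mathbb Ex^+=\sqrt{a/2\pi}$.

For a standard normal $\zeta$,

$$
\mathrm{GeLU}(x)=\mathbb E_\zeta\big[x\,1_{x+\zeta>0}\big]=(1-2\partial_t)\,\mathbb E_\zeta(x+\sqrt t\,\zeta)^+\Big|_{t=1}.
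$$

Apply this to $x$ and $y$ with independent noises, which raise the two variances and leave $c$ unchanged. Near $t=1$, the $t$-derivative of $(x+\sqrt t\zeta)^+$ is bounded by $|\zeta|$, so derivatives and expectations commute. For inputs of variance $q$ we obtain

$$
\boxed{\,\mathbb E[\mathrm{GeLU}(x)\,\mathrm{GeLU}(y)]=(1-2\partial_a)(1-2\partial_b)J\,\big|_{a=b=q+1}\,}
$$

Since $\partial_a\varphi=c/(2a\sqrt D)$, we have

$$
\partial_aJ=\frac{\sqrt D}{4\pi a},\qquad \partial_a\partial_bJ=\frac1{8\pi\sqrt D}.
$$

The boxed expression is therefore $J-\sqrt D/(\pi a)+1/(2\pi\sqrt D)=K_1(c)$. Likewise, the mean is $(1-2\partial_a)\sqrt{a/2\pi}=m_1$. Setting $c=q$ gives the second moments.

**Backward Pass.** For either activation $\phi$, the gradient covariance is $h\,\mathbb E[\phi'(x)\phi'(y)]$. For $|c|<q$, the Gaussian density $\gamma$ satisfies $\partial_c\gamma=\partial_x\partial_y\gamma$. Integrating by parts gives Price's identity $\mathbb E[\phi'(x)\phi'(y)]=K_t'(c)$. Bounded convergence extends it to $c=\pm q$, and $c=q$ gives the variance.

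### A.4 LayerNorm

**Forward Pass.** A normalized row $\hat x$ has exchangeable entries with sum $0$ and sum of squares $d$. Each entry therefore has mean $0$ and variance $1$. The sample correlation $\langle\hat x,\hat y\rangle/d$ is bounded and tends to $r$, so its expectation does too.

**Backward Pass.** The Jacobian is $\Pi_x/\hat\sigma_x$, where $\hat\sigma_x^2$ is the sample variance and $\Pi_x$ projects orthogonally away from $\mathbf 1$ and $\hat x$. The gradient covariance is

$$
h\,\mathbb E\,\frac{\operatorname{tr}(\Pi_x\Pi_y)}{d\,\hat\sigma_x\hat\sigma_y},\qquad d-4\le\operatorname{tr}(\Pi_x\Pi_y)\le d .
$$

Since $d\hat\sigma_x^2/q\sim\chi^2_{d-1}$, we have $\hat\sigma_x^2\to q$ in probability and $\mathbb E\hat\sigma_x^{-2}=d/((d-3)q)\to1/q$. Thus $1/\hat\sigma_x\to q^{-1/2}$ in mean square, and the covariance tends to $h/q$. For the variance, take $y=x$ and replace $h$ by $g$.

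### A.5 Softmax

**Forward Pass.** A common shift does not change the output $S$, so we may take the inputs $\delta_k$ to be i.i.d. $N(0,\tau)$. Symmetry gives $\mathbb ES_k=1/L$. With $\bar\delta$ the average input, the AM–GM inequality gives

$$
LS_k\le e^{\delta_k-\bar\delta}.\tag{4}
$$

So every moment of $LS_1$ is bounded. The law of large numbers gives $LS_1\to e^{\delta_1-\tau/2}$, and hence $L^2\,\mathbb ES_1^2\to e^\tau$.

**Backward Pass.** For an output gradient $G$, the first entry of the input gradient is $S_1\langle e_1-S,G\rangle$. The entries of $e_1-S$ sum to zero, so the second moment given $S$ is $(g-h)S_1^2|e_1-S|^2$. The last factor is at most $2$, and it tends to $1$ in probability because $\mathbb E|S|^2=O(1/L)$.

### A.6 Scaled Dot-Product Attention

Write the rows as $X_k=\epsilon+\delta_k$, with independent $\epsilon\sim N(0,cI)$ and $\delta_k\sim N(0,\tau I)$. Put $w_i=X_iW_QW_K^\top/\sqrt{d_k}$. The attention weights are $S_{ik}=\mathrm{softmax}_k\langle w_i,\delta_k\rangle$.

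Fix $i,j$, and put $s_{ij}=s$ if $i=j$ and $s_{ij}=rs$ otherwise. By A.2 and the law of large numbers, $\tau\langle w_i,w_j\rangle$ has mean $s_{ij}$ and converges to it in probability. All moments of $|w_i|$ are bounded, since $|w_i|^2$ is a constant times a product of normalized chi-squares.

**Weights.** Given $X$ and $W_Q$, the variable $\langle w_i,\delta_k-\bar\delta\rangle$ is centred Gaussian with variance $\sigma_K^2|X_iW_Q|^2|\delta_k-\bar\delta|^2/d_k$. This is at most $s$ times a product of three variables $\chi^2_n/n$, with $n\in\{d,d_k\}$. By Chernoff's bound, each exceeds $2$ with probability at most $(2/e)^{n/2}$. Using (4) when none does, and $S_{ik}\le1$ otherwise, we get for each fixed $m$

$$
\mathbb E(LS_{ik})^m\le e^{4m^2s}+3L^m(2/e)^{\min(d,d_k)/2}=O(1).\tag{5}
$$

Given $w_i$, the scores with $k\ne i$ are i.i.d. $N(0,\tau|w_i|^2)$. The remaining score is bounded in probability. Conditional Chebyshev therefore gives $L^{-1}\sum_ke^{\langle w_i,\delta_k\rangle}\to e^{s/2}$. For $k\notin\{i,j\}$, it follows that $L^2S_{ik}S_{jk}$ converges in law to a log-normal variable of mean $e^{s_{ij}}$. By (5), its moments converge too.

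**Forward Pass.** Flipping the sign of one coordinate in $X,W_Q,W_K$ preserves the scores and flips that output coordinate. So the output is centred. Without dropout it is $O_i=\epsilon+\sum_kS_{ik}\delta_k$, and

$$
\mathbb E\langle O_i,O_j\rangle=dc+\sum_k\mathbb E(S_{ik}+S_{jk})\langle\epsilon,\delta_k\rangle+\sum_k\mathbb ES_{ik}S_{jk}|\delta_k|^2+\sum_{k\ne l}\mathbb ES_{ik}S_{jl}\langle\delta_k,\delta_l\rangle .
$$

The inner products of distinct vectors here are $O(\sqrt d)$ in every moment. By (5) and Hölder's inequality, the terms with $k$ or $l$ in $\{i,j\}$ total $o(d/L)$. In the other terms, $\delta_k$ and $\delta_l$ are independent of $\epsilon,w_i,w_j$. We may then use Gaussian integration by parts, with $\nabla_{\delta_l}S_{ik}=S_{ik}(1_{k=l}-S_{il})w_i$.

- In the first sum, $\mathbb ES_{ik}\langle\epsilon,\delta_k\rangle=\tau\,\mathbb ES_{ik}(1-S_{ik})\langle\epsilon,w_i\rangle$. Summing over $k$ gives $\tau\,\mathbb E\langle\epsilon,w_i\rangle+O(\sqrt d/L)$, and $\mathbb E\langle\epsilon,w_i\rangle=0$. The same holds for $j$.
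- The second sum is $(d/L)(\tau e^{s_{ij}}+o(1))$, since $|\delta_k|^2/d\to\tau$ in mean square.
- In the third sum, integrating by parts twice gives $\tau^2\,\mathbb ES_{ik}S_{jl}\langle w_i,w_j\rangle+O(L^{-3})$, because every other term contains at least three weights. The total is $\tau s_{ij}+O(1/L)$.

Dropout changes nothing when $i\ne j$. When $i=j$, it adds $(p/\kappa)\sum_k\mathbb ES_{ik}^2|X_k|^2=(d/L)(pqe^s/\kappa+o(1))$. Dividing by $d$ proves (2).

**Backward Pass.** The input gradient is $P^\top G$. The entries of $P$ are independent, with mean $1/L$ and second moment $1/(\kappa L^2)$. Separating the $L$ diagonal terms from the $L(L-1)$ others gives the last entry of Table 1. ∎

**Discussion.** The same arguments give the covariances along the hidden dimension. They vanish by sign symmetry for Embeddings, Linear and attention. Dropout preserves them, A.3 applies to any centred Gaussian pair, and the zero row sum gives $-1/(d-1)$ for LayerNorm.

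## B Moment Propagation through Blocks

Fix $L$ and condition on the matrices $P$. For an $L\times L$ matrix $M$, let $M^\sharp$ be $M$ with its diagonal divided by $\kappa$.

### B.1 Forward Pass

Along with the signal $X$ we propagate a tangent $Y$, that is, a directional derivative. Consider the Gram matrix of the rows of $X$, the rows of $Y$ and the vector $\mathbf 1$, divided by $d$. We say that $(X,Y)$ has *type* $(Q,T)$ if this matrix converges in probability to $\operatorname{diag}(Q,T,1)$.

Put $\Lambda=\operatorname{diag}(Q_{ii}^{-1/2})$ and $R=\Lambda Q\Lambda$. With $f$, $f'$ and the product $\circ$ taken entrywise, the output types are

$$
\begin{aligned}
\text{LayerNorm:}&\quad(R,\ \Lambda T\Lambda),\\
\text{attention:}&\quad\kappa A\big((PQP^\top)^\sharp,\ (PTP^\top)^\sharp\big),\\
\text{FFN:}&\quad\kappa B\big((\Lambda^{-1}f(R)\Lambda^{-1})^\sharp,\ (f'(R)\circ T)^\sharp\big).
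\end{aligned}\tag{6}
$$

The first line follows from the Jacobian in A.4, since each tangent row is asymptotically orthogonal to $\mathbf 1$ and to the signal.

For the other two, condition on everything before a weight matrix $W$. The columns of $(XW,YW)$ are then i.i.d. centred Gaussian, with covariance tending to a multiple of $\operatorname{diag}(Q,T)$. By Chebyshev's inequality, the empirical second moments after ReLU or dropout tend to their expectations under this limit law. Under that law the tangent is centred and independent of the signal. So the cross moments vanish, and A.2 and A.3 give the rest.

Each block ends with a fresh centred matrix and dropout. Conditional Chebyshev therefore also makes its output rows asymptotically orthogonal to $\mathbf 1$ and to all earlier rows. At a residual connection, types thus add with weights $\lambda^2,\beta^2$. In particular, $Q_{ii}$ stays positive along the skip path.

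### B.2 Backward Pass

Let $\mathcal J$ be the Jacobian from any sublayer to the output. Let the output gradient $G$ have i.i.d. $N(0,\Gamma)$ columns, and start an independent tangent $Y$ at that sublayer with i.i.d. $N(0,T)$ columns. Computing $\mathbb E\langle G,\mathcal JY\rangle^2$ in two orders gives, conditionally on the network and its input,

$$
\mathbb E_G\operatorname{tr}\big[T\,(\mathcal J^*G)(\mathcal J^*G)^\top\big]=\mathbb E_Y\operatorname{tr}\big[\Gamma\,(\mathcal JY)(\mathcal JY)^\top\big].\tag{7}
$$

An $m\times n$ matrix of independent $N(0,\sigma^2)$ entries has expected operator norm at most $\sigma(\sqrt m+\sqrt n)$ (Davidson & Szarek, 2001). The masks and ReLU derivatives are bounded, and the LayerNorm scales converge. Hence $\|\mathcal J\|$ is bounded in probability.

Each trace in (7) is a quadratic form in $Ld$ standard Gaussians, with conditional variance at most $2Ld\,\|T\|^2\|\Gamma\|^2\|\mathcal J\|^4$. After division by $d$, the two traces therefore differ by $o(1)$ in probability.

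By B.1, the second tends to $\operatorname{tr}[\Gamma\,\mathcal M(T)]$, where $\mathcal M$ is the linear map built from the tangent rules in (6). Positive semidefinite matrices $T$ span the symmetric matrices, so $(\mathcal J^*G)(\mathcal J^*G)^\top/d\to\mathcal M^*(\Gamma)$. The backward rules are thus the adjoints

$$
\Gamma\mapsto\Lambda\Gamma\Lambda,\qquad\Gamma\mapsto\kappa A\,P^\top\Gamma^\sharp P,\qquad\Gamma\mapsto\kappa B\,f'(R)\circ\Gamma^\sharp,\tag{8}
$$

again added with weights $\lambda^2,\beta^2$.

### B.3 Long Sequences

Now let $L\to\infty$. By Hoeffding's inequality and a union bound, the row and column sums of $P$ tend to $1$ uniformly, in probability. Its entries lie in $[0,1/(\kappa L)]$.

Suppose $M$ has bounded diagonal and off-diagonal entries tending uniformly to $b$. Then all entries of $PMP^\top$ and $P^\top MP$ tend uniformly to $b$. Every other operation in (6) and (8) is continuous in the entries involved. Induction over the sublayers gives Table 2 and part (b). ∎

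**Discussion.** The finite-size formulae for the attention block follow directly from A.2 and A.6. Forward, multiply the two lines of (2) by $A$ and $\kappa A$. Backward, substitute $(Ag,\kappa Ah)$ for $(g,h)$ in the last row of Table 1.

## C Moment Propagation through the Entire Model

### C.1 The Two Products

In a sublayer, plain letters refer to the input and a subscript $+$ to the residual sum. Part (b) gives

$$
\begin{aligned}
\text{attention:}\quad(q_+,c_+)&=\lambda^2(q,c)+\beta^2Ar\,(1,\kappa),&(g,h)&=\lambda^2(g_+,h_+)+\tfrac{\beta^2\kappa A}q(h_+,h_+),\\
\text{FFN:}\quad(q_+,c_+)&=\lambda^2(q,c)+\beta^2B\,(1,\kappa f(r)),&(g,h)&=\lambda^2(g_+,h_+)+\tfrac{\beta^2B}q(g_+,\kappa f'(r)h_+).
\end{aligned}\tag{9}
$$

For Post-LN these hold with $q=1$ and are followed by a LayerNorm.

**Correlations.** The correlation $r_+$ is a weighted average of $r$ and either $\kappa$ or $\kappa f(r)$. Since $1/\pi\le f\le1$ on $[0,1]$, the first part of (3) follows. Since $0\le f'\le1$, the inequalities $0\le h\le g$ pass backward through the model.

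**Products.** Put $u=qg$ and $v=ch$, so that $0\le v\le u$. LayerNorm divides the signal moments by its input variance going forward, and the gradient moments by the same number going backward. So $u$ and $v$ agree on its two sides.

Let $\alpha=\lambda^2q/q_+\in(0,1)$. Multiply the backward equations in (9) by $q$ and $c$ respectively, and use $f-rf'=\sqrt{1-r^2}/\pi$. This gives

$$
\boxed{\begin{aligned}
\text{attention:}\quad&v=v_+,&&u=\alpha u_++(1-\alpha)\frac{\kappa v_+}{r\,r_+},\\
\text{FFN:}\quad&u=u_+,&&v=\Big(1-\frac{\beta^2\kappa B\sqrt{1-r^2}}{\pi c_+}\Big)v_+ .
\end{aligned}}\tag{10}
$$

Hence $v\le v_N\le u_N$ everywhere. Each backward step either fixes $u$ or averages it with a number in $[0,u_N/\theta^2]$. So $u_n\le u_N/\theta^2$.

Also $u\ge\alpha u_+$, where $\alpha=1/(1+\xi)\ge e^{-\xi}$ and $\xi$ is the sublayer's contribution to $\Sigma$. So $u_n\ge e^{-\Sigma}u_N$, which proves (3).

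With the originally printed attention gradient, the only change in (10) is that $\kappa$ disappears from the first line. We use only that this factor lies in $[0,1]$, so all the bounds hold for that recursion too.

### C.2 Vanilla Pre-LN

Each layer adds between $B$ and $A+B$ to $q$. Hence $q_n=\Theta(n)$ and $\Sigma=\Theta(\log N)$, and (3) gives $g_n/g_N=O(N/n)$.

Going backward, attention does not decrease $g$, and the FFN multiplies it by $1+B/q$. Therefore

$$
\frac{g_n}{g_N}\ge\prod_{m=n+1}^N\Big(1+\frac B{q_0+m(A+B)}\Big)=\Theta\big((N/n)^{B/(A+B)}\big).
$$

### C.3 Vanilla Post-LN

Here $u_n=g_n$ and $\Sigma=\Theta(N)$. Attention has $\alpha=1/(1+Ar)\ge1/(1+A)$, which gives the lower bound.

Let $p>0$. Then $\theta\le r\le\max(r_0,\kappa)<1$, and $c_+\le1+B$ at an FFN. So the attention weight $\alpha$ and the FFN factor in (10) are both at most some constant $\omega<1$. It follows that

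$$
v_n\le\omega^{N-n}u_N,\qquad u_n\le\omega u_{n+1}+\theta^{-2}\omega^{N-n}u_N .
$$

Thus $g_n/g_N\le\big(1+\theta^{-2}(N-n)\big)\omega^{N-n}$, which decays exponentially.

### C.4 DeepScaleLM and Other Residual Scalings

In DSLM both blocks have unit variance, so $q=1$ and $\alpha=\lambda^2$ throughout. Then $\Sigma=2N\beta^2/\lambda^2=\Theta(1)$, and C.1 gives $\lambda^{2N}\le g_n/g_N\le\theta^{-2}$.

In the last row of Table 3, every sublayer has $\lambda^{4N}q_0\le q\le q_0+N\beta^2(A+B)$. So $q=\Theta(1)$ and $\Sigma=\Theta(N\beta^2)=O(1)$, and (3) applies.

### C.5 DeepScaleLM (Simplified)

The sensitivity is covered by C.4.

**Pre-LN.** By (9),

$$
q_{n+1}=\lambda^4q_n+(1-\lambda^4)\,\frac{1+\lambda^2r_n/2}{1+\lambda^2}.
$$

The fraction lies in $[\frac12,1]$ and is at most $\frac34+O(1/N)$. Since $q_0=1$ and $\lambda^{4N}\to e^{-4}$, the bounds on $q_N$ follow.

The input variance lies in $[\frac12,1]$ for attention and in $[\lambda^2/2,1]$ for the FFN. So attention multiplies $g$ by a factor in $[1-2/N,\,1]$, and the FFN by a factor in $[1,\,1+2/N+O(N^{-2})]$. The product lies in $[e^{-2},e^2]$ up to $o(1)$.

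**Post-LN.** Only attention changes $u$. It does so by the factor

$$
\frac{\lambda^2+\beta^2\kappa h_+/(2g_+)}{\lambda^2+\beta^2r/2},
$$

which lies between $1+1/(N-2)$ and its reciprocal. The product lies in $[e^{-1},e]$ up to $o(1)$. This completes part (c). ∎

**Discussion.** The attention identity in (10) can be written $u/u_+=\alpha+(1-\alpha)\kappa h_+/(rg_+)$. Matching the correlations, $\kappa h_+/g_+=r$, makes $u$ constant and gives $g_n/g_N=q_N/q_n$ exactly. Up to the corrected factor $\kappa$, this is the assumption under which Kedia et al. obtain exactly hyperbolic growth for Pre-LN and exact conservation for DSLM. Inequality (3) holds without it.
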